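\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Parameter-free iteration methods and optimal convergence factors\\ for complex systems with an indefinite matrix term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-harmonic wave problems lead to systems $(W_1-W_2+iT)x=b$ with real symmetric positive definite matrices $W_1,W_2,T$. Let $\kappa=\min_j\|T^{-1/2}W_jT^{-1/2}\|$. The parameter-free splitting method of Axelsson, Pourbagher and Salkuyeh takes two complex solves per step and has the worst-case convergence factor $(1+\kappa^{-2})^{-1/2}$. We show that a parameter-free extension of the PRESB method, which takes two real solves with $W_1+W_2+T$ per step, has the sharp worst-case factor $\max\{1/2,(1+\kappa^{-1})^{-1/2}\}$. It still converges if the three matrices are only semidefinite and the system is nonsingular. We then determine exactly the best worst-case convergence factor, in unrestricted dimension, of all deterministic or randomized algorithms that access the matrices through products and through solves with definite or sectorial linear combinations of them. A minimal residual form of the new method uses no spectral information and attains the best worst-case rate for given $\kappa$, including its leading constant, as $\kappa\to\infty$.
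\end{abstract}

\section{Introduction}\label{sec1}

The discretization of a damped wave equation with a time-harmonic source gives a complex symmetric linear system
\begin{equation}\label{sys}
Ax:=(W+iT)x=b,\qquad W=W_1-W_2 .
\end{equation}
The matrices $W_1,W_2,T\in\R^{n\times n}$ represent stiffness, inertia and damping. Unless stated otherwise they are symmetric positive definite (spd), while $W$ may be indefinite. With $x=u+iv$ and $b=b_1+ib_2$, the real form of \eqref{sys} is
\begin{equation}\label{real}
\cA z:=\begin{pmatrix}T&W\\-W&T\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}
=\begin{pmatrix}b_2\\-b_1\end{pmatrix}=:f .
\end{equation}
For positive semidefinite $W$, the preconditioned square block (PRESB) method adds $2W$ to one diagonal block of $\cA$. Applying this preconditioner takes two solves with $W+T$, and the preconditioned eigenvalues lie in $[\frac12,1]$, see \cite{AK,AKar}.

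In the indefinite case the relevant quantities are
\[
\kappa_j=\|T^{-1/2}W_jT^{-1/2}\|,\qquad \kappa=\min\{\kappa_1,\kappa_2\}.
\]
For the Helmholtz equation $\kappa_1$ grows without bound under mesh refinement, so estimates should depend on $\kappa$ only. Axelsson, Pourbagher and Salkuyeh \cite{APS} introduced the iteration
\[
(W_1+iT)x^{(k+\frac12)}=W_2x^{(k)}+b,\qquad
(W_2-iT)x^{(k+1)}=W_1x^{(k+\frac12)}-b,
\]
called Method I. Their main theorem states that it converges unconditionally, and that its iteration matrix $B$ satisfies
\begin{equation}\label{old}
\rho(B)\le(1+\kappa_1^{-2})^{-1/2}(1+\kappa_2^{-2})^{-1/2}.
\end{equation}
Equality holds for $n=1$. Hence for large $\kappa$ the worst-case number of steps for a tolerance $\varepsilon$ has order $\kappa^2\ln(1/\varepsilon)$. Their Method II has the same bound. Their Method III contains a parameter that must be fitted to $\kappa$, and minimizing their estimate in terms of $\kappa$ gives a factor of about $1-1/(2\kappa)$. Each of these methods needs two complex solves per step, which are carried out by inner PRESB iterations.

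Further methods for indefinite $W$ are reviewed by Makhdomi and Salkuyeh \cite{MS}, whose own eigenvalue bounds involve the largest singular value of $W$. The review includes methods of Chen and Wu, of Liang and Dou, and of Salkuyeh from 2025. We know these three only through \cite{MS} and do not compare them individually. We prove instead a lower bound for every algorithm built from products and from definite or sectorial solves.

Our results are the following.
\begin{itemize}
\item A parameter-free method with two real spd solves per step has spectral radius at most $\max\{1/2,(1+\kappa^{-1})^{-1/2}\}$, and this is sharp. It converges for every nonsingular system with semidefinite $W_1,W_2,T$ (Theorem~\ref{t1}). The number of steps remains linear in $\kappa$ if each solve is replaced by one application of a spectrally equivalent preconditioner (Theorem~\ref{t3}). For Method I the worst-case number is quadratic in $\kappa$ even with GMRES (Proposition~\ref{p1}).
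\item In the model of Section~\ref{sec3}, where the dimension is unrestricted, the best possible worst-case factor per two real spd solves is exactly
\[
\frac{1-\sin(\delta/2)}{1+\sin(\delta/2)},\qquad \delta=\arctan\kappa_1^{-1}+\arctan\kappa_2^{-1}.
\]
There is a corresponding formula for complex sectorial solves (Theorems~\ref{t4} and~\ref{t5}).
\item If only $\kappa$ is bounded and only real solves are used, then $2\kappa\ln(1/\varepsilon)$ solves are necessary in this model. A minimal residual form of the new method needs at most $(2\kappa+O(\sqrt\kappa))\ln((4\kappa+4)/\varepsilon)$ for large $\kappa$, without knowing $\kappa$ (Theorem~\ref{t2} and Corollary~\ref{c1}).
\end{itemize}

Several ingredients are known. In the variables $u\pm v$ our iteration is a preconditioned primal-dual method of the type in \cite{CP,Condat,Vu}. The identity \eqref{fejer} below is the usual one for such methods when they are viewed as proximal point iterations \cite{HY}. Our contribution there is the choice of the splitting and the rates in terms of the smaller of $\kappa_1,\kappa_2$. Lower bounds for matrix-vector products go back to Nemirovsky \cite{Nem}. We adapt to solves the reduction of randomized algorithms to block Krylov methods in \cite{Chewi,DEM,Shamir}, which is combined with potential theory in \cite{Chen}. Theorem~\ref{t5} only assembles classical devices, namely a rotation of the system, a real Schur complement and Chebyshev acceleration, cf.\ \cite{AK,Freund,HES}. Its role is to show that the lower bound is exact.

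We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $(y_1;y_2)$ for a stacked vector. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. For $X\ge0$ we put $\|w\|_X^2=w^*Xw$, and $\|(y_1;y_2)\|_X^2=\|y_1\|_X^2+\|y_2\|_X^2$ if $X$ has order $n$.

Section~\ref{sec2} contains the methods and their analysis, and Section~\ref{sec3} the lower bounds. Two examples are discussed in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\section{Matrix splitting methods}\label{sec2}

We treat the two parts of $W$ in different diagonal blocks. Put
\[
S=W_1+W_2,\qquad P=S+T,\qquad \cD=\diag(W_1,W_2),\qquad
\cB=\cA+2\cD=\begin{pmatrix}P+W&W\\-W&P-W\end{pmatrix}.
\]
For $W_2=0$, $\cB$ is the PRESB matrix. Adding the two block rows shows that $\cB(y_1;y_2)=(r_1;r_2)$ is equivalent to
\begin{equation}\label{two}
Ps=r_1+r_2,\qquad Py_1=r_1-Ws,\qquad y_2=s-y_1 .
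\end{equation}
Thus each step of the iteration
\begin{equation}\label{m4}
z^{(k+1)}=z^{(k)}+\cB^{-1}(f-\cA z^{(k)}),\qquad k=0,1,\ldots,
\end{equation}
takes two real solves with the same matrix $P$. Continuing the numbering of \cite{APS}, we call it \textbf{Method IV}. Its iteration matrix is $G=2\cB^{-1}\cD$.

\begin{theorem}\label{t1}
Let $W_1,W_2,T$ be symmetric positive semidefinite and let $A$ be nonsingular. Then Method IV is well defined and converges to the solution of \eqref{real} from every initial guess. If $T$ is positive definite, then
\begin{equation}\label{new}
\rho(G)\le\max\Big\{\frac12,\sqrt{\frac{\kappa}{1+\kappa}}\Big\}.
\end{equation}
For every $\kappa>0$, equality holds for some spd matrices $W_1,W_2,T$.
\end{theorem}

\begin{proof}
A null vector of $P$ would be a null vector of $W_1$, $W_2$ and $T$, and so of $A$. Hence $P$ is spd, and $\cB$ is nonsingular by \eqref{two}. If $\lambda$ is an eigenvalue of $G$, then the matrix
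\[
\lambda\cB-2\cD=I_2\otimes(\lambda P-S)+\begin{pmatrix}\lambda-1&\lambda\\-\lambda&1-\lambda\end{pmatrix}\otimes W
\]
is singular. The eigenvalues of the displayed $2\times2$ matrix are the square roots of $1-2\lambda$. Bringing it to triangular form, we find a number $\nu$ and a vector $w\in\mathbb C^n$ with
\[
\nu^2=1-2\lambda,\qquad(\lambda P-S+\nu W)w=0,\qquad w^*Pw=1 .
\]
Let $\xi_j=w^*W_jw$, $s=\xi_1+\xi_2$ and $a=\xi_1-\xi_2$, so that $|a|\le s\le1$. Multiplication by $w^*$ gives
\[
\lambda=s-a\nu,\qquad \nu^2-2a\nu+2s-1=0 .
\]
This quadratic is nonnegative at $\pm1$ and has its vertex in $[-1,1]$. So if $\nu$ is real, then $|\nu|\le1$ and $0\le\lambda\le\frac12$. Otherwise $\Re\nu=a$ and $|\nu|^2=2s-1$, whence
\[
|\lambda|^2=s^2-2sa^2+a^2(2s-1)=s^2-a^2=4\xi_1\xi_2\le1 .
\]
Equality would force $s=1$, $a=0$ and $\lambda=1$, which is impossible because $\cA$ is nonsingular. Hence $\rho(G)<1$.

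Now let $T$ be spd. If $\kappa=0$, then $\xi_1\xi_2=0$. Otherwise suppose, say, that $W_2\le\kappa T$. Then
\[
1=\xi_1+\xi_2+w^*Tw\ge\xi_1+(1+\kappa^{-1})\xi_2\ge2\sqrt{(1+\kappa^{-1})\xi_1\xi_2}.
\]
This proves \eqref{new}.

For sharpness take $n=1$, $T=1$ and $W_2=\kappa$. If $\kappa\ge\frac13$, the choice $W_1=\kappa+1$ gives $\rho(G)^2\ge\det G=4W_1W_2/P^2=\kappa/(1+\kappa)$. If $\kappa<\frac13$, the choice $W_1=1-\kappa$ gives $P=2S$, so that $\frac12$ is an eigenvalue.
\end{proof}

For $\kappa\ge3$ we have $1+\kappa^{-1}>(1+\kappa^{-2})^2$. The bound \eqref{new} is then smaller than \eqref{old}, whatever the larger of $\kappa_1,\kappa_2$ may be. For small $\kappa$ the bound \eqref{old} can be the smaller one, but it refers to two exact complex solves.

Next we accelerate the method. We also include a version with complex solves, so that it can be compared directly with Methods I--III. For $0\le\phi<\pi$ put
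\[
c=\cos(\phi/2),\qquad \cB_c=\cA+2c\cD .
\]
The basic choice is $\phi=0$, for which $\cB_c=\cB$. For $\phi>0$, the sum and the difference of the block rows show that $\cB_c(y_1;y_2)=(r_1;r_2)$ is equivalent to the single complex system
\begin{equation}\label{cplx}
\big(T+e^{i\phi/2}W_1+e^{-i\phi/2}W_2\big)\xi=\sqrt{1+c}\,(r_1+r_2)+i\sqrt{1-c}\,(r_1-r_2)
\end{equation}
for $\xi=\sqrt{1+c}\,(y_1+y_2)+i\sqrt{1-c}\,(y_1-y_2)$. For $\phi=\pi/2$ this matrix, multiplied by $e^{i\pi/4}$, has spd real and imaginary parts, like $W_1+iT$. The angle specifies the kind of inner solver that is available. It is not fitted to the matrices.

Starting from $d^{(0)}=\cB_c^{-1}(f-\cA z^{(0)})$, and as long as $d^{(k)}\neq0$, compute
\begin{equation}\label{m5}
p=\cB_c^{-1}\cA d^{(k)},\quad \omega_k=\frac{p\tr\cD d^{(k)}}{p\tr\cD p},\quad
z^{(k+1)}=z^{(k)}+\omega_kd^{(k)},\quad d^{(k+1)}=d^{(k)}-\omega_kp .
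\end{equation}
We call this \textbf{Method V}. It is the minimal residual iteration in the $\cD$-norm, with one solve with $\cB_c$ per step.

The analysis uses the following estimate. We have $P=T+2W_2+W=T+2W_1-W$, and for $y=(y_1;y_2)\in\R^{2n}$,
\[
y\tr\cA y=\|y\|_T^2,\qquad (y_2;-y_1)\tr\cA y=y_1\tr Wy_1+y_2\tr Wy_2 .
\]
Consequently
\begin{equation}\label{garding}
\|y\|_P^2\le(2\kappa+1)\,y\tr\cA y+\big|(y_2;-y_1)\tr\cA y\big| .
\end{equation}

\begin{theorem}\label{t2}
Let $W_1,W_2,T$ be spd and $0<c\le1$. For $0<\omega<2$,
\begin{equation}\label{norm}
\|I-\omega\cB_c^{-1}\cA\|_{\cD}^2\le1-\frac1{K(\omega)},\qquad
K(\omega)=\frac{c\kappa+2}{\omega}+\frac1{2(2-\omega)} .
\end{equation}
If $z$ is the solution of \eqref{real}, then Method V satisfies
\begin{equation}\label{mr}
\|z-(z^{(k)}+d^{(k)})\|_P\le4(\kappa+1)\,\theta_c^{\,k}\,\|z-z^{(0)}\|_P,\qquad
\theta_c^2=1-\frac4{(1+\sqrt{2c\kappa+4})^2}.
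\end{equation}
\end{theorem}

\begin{proof}
The symmetric part of $\cB_c$ is spd, so $\cB_c$ is nonsingular. For $e\in\R^{2n}$ let
\[
d=\cB_c^{-1}\cA e,\qquad y=e-d,\qquad t=\|y\|_T,\qquad R=\|d\|_{\cD}.
\]
Then $\cA y=2c\cD d$, and so $t^2=2c\,y\tr\cD d$. Expanding the squares gives
\begin{equation}\label{fejer}
\|e\|_{\cD}^2=\|y\|_{\cD}^2+\frac{t^2}c+R^2,\qquad
\Delta:=\|e\|_{\cD}^2-\|e-\omega d\|_{\cD}^2=\frac\omega c\,t^2+\omega(2-\omega)R^2 .
\end{equation}
Multiply the second block row of $\cA y=2c\cD d$ by $y_1\tr$, or the first one by $y_2\tr$. This yields the two identities
\[
\|y\|_{\cD}^2=\|y\|_{W_2}^2+y_1\tr Ty_2-2c\,y_1\tr W_2d_2
=\|y\|_{W_1}^2+y_1\tr Ty_2-2c\,y_2\tr W_1d_1 .
\]
Each of them contains only one of $W_1,W_2$ on the right. Using the one for which $W_j\le\kappa T$, we get $\|y\|_{\cD}^2\le(\kappa+\frac12)t^2+2\sqrt\kappa\,tR$. By \eqref{fejer} and the Cauchy--Schwarz inequality,
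\[
\|e\|_{\cD}^2\le\Big(\sqrt{\kappa+\tfrac3{2c}}\;t+R\Big)^2
\le\Big(\frac{c\kappa+\frac32}\omega+\frac1{\omega(2-\omega)}\Big)\Delta=K(\omega)\Delta .
\]
This is \eqref{norm}.

The minimum of $K$ on $(0,2)$ is $\frac14(1+\sqrt{2c\kappa+4})^2$. Since $\omega_k$ minimizes $\|(I-\omega\cB_c^{-1}\cA)d^{(k)}\|_{\cD}$ over all real $\omega$, it follows that $\|d^{(k)}\|_{\cD}\le\theta_c^k\|d^{(0)}\|_{\cD}$. Now take $e=z-z^{(k)}$, so that $d=d^{(k)}$. From \eqref{garding}, $\cA y=2c\cD d$ and $W_j\le P$ we obtain
\[
\|y\|_P^2\le(2\kappa+2)\,2c\,\|y\|_P\,\|d^{(k)}\|_{\cD}.
\]
Finally, \eqref{fejer} gives $\|d^{(0)}\|_{\cD}\le\|z-z^{(0)}\|_{\cD}\le\|z-z^{(0)}\|_P$. These three estimates prove \eqref{mr}.
\end{proof}

For fixed $c$ we have $\theta_c=1-1/(c\kappa)+O(\kappa^{-3/2})$ as $\kappa\to\infty$.

Method IV does not need accurate inner solves. In the next theorem $\widetilde P^{-1}$ may, for instance, be one symmetric multigrid cycle for $P$ whose error propagation matrix has its eigenvalues in $[0,1-1/\gamma]$.

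\begin{theorem}\label{t3}
Let $W_1,W_2\ge0$, let $T$ be spd, and let $\widetilde P$ be symmetric with $P\le\widetilde P\le\gamma P$. If $P$ is replaced by $\widetilde P$ in \eqref{two}, then Method IV satisfies
\[
\|z-z^{(k+1)}\|_{\widetilde P}\le5\,(1+C^{-1})^{-k/2}\,\|z-z^{(0)}\|_{\widetilde P},\qquad C=\gamma(2\kappa+1+4\gamma).
\]
\end{theorem}

\begin{proof}
The modified iteration is Method IV for the splitting $W=\widetilde W_1-\widetilde W_2$, where $\widetilde W_j=W_j+\frac12(\widetilde P-P)$. Put $\widetilde\cD=\diag(\widetilde W_1,\widetilde W_2)$. Let $e$ and $y$ be two consecutive errors, and let $t=\|y\|_T$ and $R=\|e-y\|_{\widetilde\cD}$. As before,
\[
\cA y=2\widetilde\cD(e-y),\qquad \|e\|_{\widetilde\cD}^2-\|y\|_{\widetilde\cD}^2=t^2+R^2 .
\]
By \eqref{garding}, $\|y\|_{\widetilde P}^2\le\gamma(2\kappa+1)t^2+2\gamma\|y\|_{\widetilde P}R$. Therefore
\[
\|y\|_{\widetilde\cD}^2\le\|y\|_{\widetilde P}^2\le\big(\sqrt{\gamma(2\kappa+1)}\,t+2\gamma R\big)^2\le C(t^2+R^2),
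\]
and so $\|y\|_{\widetilde\cD}^2\le(1+C^{-1})^{-1}\|e\|_{\widetilde\cD}^2$.

To change the norm in the last step, put $s=y_1+y_2$. By \eqref{two} with right-hand side $2\widetilde\cD e$,
\[
\widetilde Ps=2\widetilde W_1e_1+2\widetilde W_2e_2,\qquad
\widetilde Py_1=2\widetilde W_1e_1-Ws,\qquad \widetilde Py_2=2\widetilde W_2e_2+Ws .
\]
Since $\pm W\le\widetilde W_1+\widetilde W_2\le\widetilde P$, we get $\|s\|_{\widetilde P}\le2\|e\|_{\widetilde\cD}$, and then
$\|y\|_{\widetilde P}\le2\|e\|_{\widetilde\cD}+\sqrt2\,\|s\|_{\widetilde P}\le5\|e\|_{\widetilde\cD}$.
Together with $\|\cdot\|_{\widetilde\cD}\le\|\cdot\|_{\widetilde P}$ this proves the theorem.
\end{proof}

\section{Lower bounds}\label{sec3}

We now ask how fast any method can be. An \emph{algorithm} receives $b$, may use randomness and arbitrary measurable computations, and has access to the matrices through the following operations. Here $C=\alpha_1W_1+\alpha_2W_2+\alpha_3T$.
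\begin{itemize}
\item A \emph{product} returns $Cv$, for real $\alpha_j$ and $v\in\R^n$.
\item A \emph{real solve} returns $C^{-1}v$, for real $\alpha_j$ and $v\in\R^n$, provided that $C$ is spd.
\item A \emph{complex solve of angle $\phi$} returns $C^{-1}v$, for complex $\alpha_j$ and $v\in\mathbb C^n$, provided that $C$ is nonsingular and all numbers $w^*Cw$ lie in a closed sector with vertex $0$ and opening $\phi$.
\end{itemize}
Other requests are refused. The coefficients and the vectors may be chosen adaptively, and the output need not lie in the span of the computed vectors. Methods I--III use complex solves of angle $\pi/2$, and \eqref{cplx} is a complex solve of angle $\phi$. Krylov acceleration of any of these methods stays within the model.

In this section $\kappa_1,\kappa_2>0$ are prescribed bounds, and $\mathcal S(\kappa_1,\kappa_2)$ is the class of systems \eqref{sys}, of any order, with spd matrices and $W_j\le\kappa_jT$. Put
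\[
\delta_j=\arctan\frac1{\kappa_j},\qquad\delta=\delta_1+\delta_2,\qquad\tau=\sin\frac\delta2,\qquad
\varrho_\phi=\frac{\cos(\phi/2)-\tau}{\cos(\phi/2)+\tau}.
\]
The numbers $w^*Aw$, $w\ne0$, have arguments in $[\delta_1,\pi-\delta_2]$. For $\phi\ge\pi-\delta$ one solve with $A$ itself is therefore allowed, so we assume $0\le\phi<\pi-\delta$. Then $0<\varrho_\phi<1$.

We first need a discrete inequality of Bernstein--Walsh type that holds for all allowed poles at once. Fix integers $k,l\ge0$. A polynomial $q$ is called \emph{admissible} on a finite set $E\subset(0,\infty)$ if it is a product of
\begin{itemize}
\item $k$ real polynomials of degree at most one that are positive on $E$, and
\item $l$ polynomials $\ell\bar\ell$, where $\ell$ has degree at most one, has no zero in $E$, and maps $E$ into a closed sector with vertex $0$ and opening $\phi$.
\end{itemize}
Here $\bar\ell$ is obtained from $\ell$ by conjugating the coefficients. Let $\zeta_0=(\kappa_2-i)/(\kappa_1+i)$, which has argument $-\delta$.

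\begin{lemma}\label{l1}
For every integer $d\ge0$ and $0<\eta<1$ there is a nonempty finite set $E\subset(0,\infty)$ such that
\[
\frac1{|E|}\sum_{\lambda\in E}\Big|\frac{h(\lambda)}{q(\lambda)}\Big|^2\ge(1-\eta)\,\varrho_0^{\,k}\varrho_\phi^{\,2l}
\]
whenever $q$ is admissible on $E$ and $h$ is a complex polynomial of degree at most $d$ with $h(\zeta_0)=q(\zeta_0)$.
\end{lemma}

\begin{proof}
Let $s_0$ be the square root of $-\zeta_0$ with $\Re s_0=\tau|s_0|>0$. Let $\mu$ be the image under $t\mapsto t^2$ of the Poisson measure $\pi^{-1}\Re s_0\,|it-s_0|^{-2}dt$ on $\R$. It is a probability measure with a positive density on $(0,\infty)$. For a polynomial $p\ne0$ define
\[
F(p)=|p(\zeta_0)|\exp\Big(-\int\ln|p|\,d\mu\Big).
\]
Then $F$ is multiplicative and equals $1$ on constants. Every monic linear polynomial has the form $\zeta+w^2$ with $\Re w\ge0$. Since $|t^2+w^2|=|it+w|\,|it+\bar w|$, Poisson's formula for the right half-plane gives $\int\ln|\zeta+w^2|\,d\mu=\ln|s_0+w|+\ln|s_0+\bar w|$. Hence
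\begin{equation}\label{F}
F(\zeta+w^2)=\frac{|s_0-w|}{|s_0+\bar w|}\le1,
\end{equation}
and so $F(p)\le1$ for every $p$.

\emph{Step 1.} Let $\ell=\alpha\zeta+\beta\neq0$ with $\Re(\beta\bar\alpha)\ge|\alpha\beta|\cos\phi$. We claim that
\begin{equation}\label{Fl}
F(\ell\bar\ell)\ge\varrho_\phi .
\end{equation}
If $\alpha\beta=0$, the left side is $1$. Otherwise $\beta/\alpha=w^2$ with $a:=\cos(\arg w)\ge\cos(\phi/2)>\tau$. By \eqref{F},
\[
F(\ell\bar\ell)=\Big|\frac{Z-a}{Z+a}\Big|,\qquad Z=\frac12\Big(\frac{s_0}{|w|}+\frac{|w|}{s_0}\Big).
\]
With $g=\frac12(|s_0/w|+|w/s_0|)\ge1$ we have $\Re Z=g\tau$ and $|Z|^2=g^2-1+\tau^2$. Thus $F(\ell\bar\ell)^2=(1-\chi)/(1+\chi)$, where
\[
\chi=\frac{2a\tau g}{g^2-1+\tau^2+a^2}\le\frac{2a\tau}{\tau^2+a^2}.
\]
The inequality holds because $(g-1)(g+1-\tau^2-a^2)\ge0$. It follows that $F(\ell\bar\ell)\ge(a-\tau)/(a+\tau)\ge\varrho_\phi$, as claimed. The case $\phi=0$ shows that $F(\ell)\ge\varrho_0^{1/2}$ when $\alpha,\beta\ge0$.

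\emph{Step 2.} Let $E_M$ consist of the quantiles of $\mu$ of orders $j/(M+1)$, $1\le j\le M$, and let $\mu_M$ be the uniform probability measure on $E_M$. Then $\mu_M\to\mu$ weakly, $\min E_M\to0$ and $\max E_M\to\infty$. Suppose that the assertion fails on every $E_M$, with polynomials $h_M$ and $q_M$.

Rescale both so that the coefficient vector of each factor $\ell$ of $q_M$ has norm one. Along a subsequence each factor converges to some $\alpha\zeta+\beta\ne0$. Moreover $\ell(\min E_M)\to\beta$ and $\ell(\max E_M)/\max E_M\to\alpha$. So the limits of the real factors have $\alpha,\beta\ge0$, and the other limits satisfy the hypothesis of Step 1. The limit $q$ of $q_M$ therefore has no zero in $(0,\infty)$, and $F(q)\ge\varrho_0^{k/2}\varrho_\phi^l$. In particular $q(\zeta_0)\ne0$.

The $q_M$ are uniformly bounded on $[1,2]$, so the integrals $\int_{[1,2]}|h_M|^2d\mu_M$ are bounded. The Gram matrices of $1,\zeta,\ldots,\zeta^d$ for these integrals converge to a positive definite matrix. Hence, along a further subsequence, $h_M$ converges to a polynomial $h$ with $h(\zeta_0)=q(\zeta_0)$. On each compact subinterval of $(0,\infty)$, $h_M/q_M\to h/q$ uniformly. Passing to the limit and then exhausting $(0,\infty)$, we get
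\[
\int|h/q|^2d\mu\le(1-\eta)\varrho_0^k\varrho_\phi^{2l}.
\]
On the other hand, Jensen's inequality gives
\[
\int|h/q|^2d\mu\ge\exp\Big(2\int\ln|h/q|\,d\mu\Big)=\frac{F(q)^2}{F(h)^2}\ge\varrho_0^k\varrho_\phi^{2l}.
\]
This contradiction proves the lemma.
\end{proof}

\begin{theorem}\label{t4}
Let $0\le\phi<\pi-\delta$ and $0<\eta<1$, and let $k,l,m\ge0$ be integers. There are an order $n$ and a random system of that order in $\mathcal S(\kappa_1,\kappa_2)$, with solution $x\ne0$, that has the following property. If an algorithm uses at most $m$ operations, among them at most $k$ real solves and at most $l$ complex solves of angle $\phi$, then with probability at least $1-\eta$ its output $\widetilde x$ satisfies
\begin{equation}\label{lower}
\|x-\widetilde x\|_P\ge(1-\eta)\,\varrho_0^{\,k/2}\varrho_\phi^{\,l}\,\|x\|_P .
\end{equation}
\end{theorem}

The number $m$ influences $n$ but does not occur in \eqref{lower}. In this sense products are free of charge.

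\begin{proof}
Take $E=\{\lambda_1,\ldots,\lambda_M\}$ from Lemma~\ref{l1} with $d=2m+1$. Choose an integer $N\ge M(2m+2)/\eta^2$, and put $n=MN$ and $X=\diag(\lambda_1I_N,\ldots,\lambda_MI_N)$. With a Haar distributed real orthogonal matrix $Q$, let
\[
W_1=\kappa_1QXQ\tr,\qquad W_2=\kappa_2I,\qquad T=Q(X+I)Q\tr .
\]
These matrices are spd and $W_j\le\kappa_jT$. We have $A=Qa(X)Q\tr$ with $a(\zeta)=(\kappa_1+i)(\zeta-\zeta_0)$. The $j$th diagonal block of $Q\tr PQ$ is $\gamma_jI_N$, where $\gamma_j=(\kappa_1+1)\lambda_j+\kappa_2+1$. Let $b=Qb_0$, where the $j$th block of the real vector $b_0$ is $|a(\lambda_j)|\gamma_j^{-1/2}e_1$, and $e_1$ is the first unit vector of $\R^N$. Then $\|x\|_P^2=M$.

Every operation has the form $v\mapsto Q\ell(X)^{\pm1}Q\tr v$ with $\deg\ell\le1$. Whether it is allowed depends only on $\ell$ and $E$, and not on $Q$. We fix the random choices of the algorithm and reveal $Q$ gradually. At each stage $Q$ is known on a subspace $U\subset\R^n$, which initially is the span of $b_0$. By invariance of the Haar measure, conditionally on the past, $Q|_{U^\perp}$ is a uniformly distributed isometry onto $(QU)^\perp$. This property is preserved by the following two steps, in which $v$ and $w$ are real vectors determined by the past.
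\begin{itemize}
\item To evaluate $Q\tr v$, write $v=v'+v''$ with $v'\in QU$ and $v''\perp QU$. The vector $Q\tr v''$ is uniform on the sphere of radius $\|v''\|$ in $U^\perp$. It can thus be generated by rescaling the projection onto $U^\perp$ of a fresh standard Gaussian vector $g$. Then $Q\tr v\in U+\R g$, and we add $Q\tr v$ to $U$.
\item To evaluate $Qw$, draw it from its conditional distribution, and add $w$ to $U$.
\end{itemize}
Treating real and imaginary parts separately, each operation needs at most two steps of each kind. Two more steps of the first kind give $Q\tr\widetilde x$. So $2m+2$ Gaussian vectors suffice, and they may be drawn in advance. Let $V_j\subset\R^N$ be the span of their $j$th blocks. The space $V=V_1\oplus\cdots\oplus V_M$ is invariant under all real functions of $X$.

We claim that after $r$ operations
\[
U\subset\{p(X)q(X)^{-1}b_0:\ p\text{ a real polynomial},\ \deg p\le2r\}+V,
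\]
where $q$ contains a factor $\ell$ for each real solve and a factor $\ell\bar\ell$ for each complex solve performed so far. Indeed, steps of the first kind stay in this space. Applying $\ell(X)^{\pm1}$ and passing to the new common denominator raises the degree of the numerators by at most two. For a complex solve we use $1/\ell=\bar\ell/(\ell\bar\ell)$. Its denominator is real, so the real and imaginary parts of the result have the stated form. The claim follows by induction.

The final $q$, padded with factors equal to $1$, is admissible on $E$. For some complex polynomial $p$ of degree at most $2m$ we obtain
\[
Q\tr(x-\widetilde x)\in h(X)q(X)^{-1}a(X)^{-1}b_0+V+iV,\qquad h=q-ap .
\]
Here $\deg h\le2m+1$ and $h(\zeta_0)=q(\zeta_0)$. Taking norms block by block gives
\[
\|x-\widetilde x\|_P^2\ge\sum_{j=1}^M\Big|\frac{h(\lambda_j)}{q(\lambda_j)}\Big|^2\dist(e_1,V_j)^2 .
\]
Each $V_j$ is a uniformly distributed subspace of dimension $2m+2$, so $1-\dist(e_1,V_j)^2$ has mean $(2m+2)/N\le\eta^2/M$. By Markov's inequality and a union bound, with probability at least $1-\eta$ all the squared distances are at least $1-\eta$. Lemma~\ref{l1} holds for all $h$ and $q$ simultaneously, so \eqref{lower} holds on this event.
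\end{proof}

In this construction $I=W_2/\kappa_2$. The theorem therefore remains true if $C$ may also contain a multiple of the identity, as in the preconditioner of \cite{MS}. The next result shows that neither factor in \eqref{lower} can be increased.

\begin{theorem}\label{t5}
Let $\kappa_1,\kappa_2$ be known and $0<\phi<\pi-\delta$. There is a constant $C_0=C_0(\kappa_1,\kappa_2,\phi)$ such that, on all of $\mathcal S(\kappa_1,\kappa_2)$, a relative error of at most $C_0\varrho_0^{k/2}$ in the $P$-norm can be reached with $k$ real solves and $O(k)$ products. Likewise, $C_0\varrho_\phi^l$ can be reached with $l$ complex solves of angle $\phi$ and $O(l)$ products.
\end{theorem}

\begin{proof}
Multiply \eqref{sys} by $e^{-i(\pi+\delta_1-\delta_2)/2}$ to get $(T'+iW')x=b'$, where $T'$ and $W'$ are real combinations of $T$ and $W$. The arguments of $w^*(T'+iW')w$ have modulus at most $(\pi-\delta)/2$. Hence $T'$ is spd and $\pm W'\le LT'$ with $L=\cot(\delta/2)$. Also $\tau T\le T'\le P\le(1+\kappa_1+\kappa_2)T$, so we may work in the $T'$-norm.

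The matrix $H=T'^{-1}W'$ is self-adjoint in the corresponding inner product, with spectrum in $[-L,L]$. Writing $T'^{-1}b'=g_1+ig_2$, we have
\[
(I+H^2)u=g_1+Hg_2,\qquad v=g_2-Hu .
\]
The spectrum of $I+H^2$ lies in $[1,\tau^{-2}]$. So $j$ Chebyshev steps, with two real solves each, reduce the error in $u$ by the factor $2\varrho_0^j$.

For complex solves let $\beta=\tan(\phi/2)/L\in(0,1)$. For real $w$, the vector
\[
(I+\beta^2H^2)^{-1}w=\Re\big[(T'+i\beta W')^{-1}T'w\big]
\]
takes one complex solve of angle $\phi$. The same is true of a product with the matrix
\[
(I+\beta^2H^2)^{-1}(I+H^2)=\beta^{-2}I-(\beta^{-2}-1)(I+\beta^2H^2)^{-1},
\]
whose spectrum lies in $[1,\cos^2(\phi/2)/\tau^2]$. So $j$ Chebyshev steps reduce the error in $u$ by the factor $2\varrho_\phi^j$.

In both cases the error in $v$ is at most $L$ times that in $u$. At most five further solves are needed for the right-hand side and for $v$, and a real solve is also a complex solve of angle $\phi$. These effects are absorbed in $C_0$.
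\end{proof}

We return to the situation where only the smaller of the two norms is bounded.

\begin{corollary}\label{c1}
Let $\kappa>0$ and $0<\varepsilon<1$. Consider all systems \eqref{sys} with spd matrices and with $W_1\le\kappa T$ or $W_2\le\kappa T$. Suppose that an algorithm uses at most $k$ real solves, no complex solves, and a number of products bounded independently of the system. If on each system it reaches $\|x-\widetilde x\|_P\le\varepsilon\|x\|_P$ with probability at least $\frac12$, then
\[
k\ge2\kappa\ln\frac1\varepsilon .
\]
Method V with $c=1$ and $z^{(0)}=0$ reaches this accuracy on each such system with at most
\[
\big(1+\sqrt{2\kappa+4}\big)^2\ln\frac{4\kappa+4}\varepsilon+4
\]
real solves.
\end{corollary}

\begin{proof}
Take $\kappa_2=\kappa$. We have $-\frac12\ln\varrho_0=\operatorname{artanh}\tau\le\tan(\delta/2)$. As $\kappa_1\to\infty$, the right side tends to $1/(\kappa+\sqrt{1+\kappa^2})<1/(2\kappa)$. For large $\kappa_1$, Theorem~\ref{t4} with $\eta\to0$ therefore gives $\varepsilon\ge\varrho_0^{k/2}\ge e^{-k/(2\kappa)}$. The upper bound follows from \eqref{mr}, because $j$ steps use $2j+2$ solves and $-\ln\theta_1\ge2/(1+\sqrt{2\kappa+4})^2$.
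\end{proof}

By Theorem~\ref{t3} with $\gamma=1$, Method IV already has the optimal order $\kappa\ln(1/\varepsilon)$ for all $\kappa\ge1$ and $\varepsilon\le\frac12$. For fixed $\phi$ and $\kappa\to\infty$ we have
\[
1-\varrho_\phi\sim\frac1c\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big),\qquad 1-\theta_c\sim\frac1{c\kappa}.
\]
So, for every angle, the rate of Method V has the optimal leading constant when one of $\kappa_1,\kappa_2$ is unrestricted. In all cases it is asymptotically within a factor two of the optimal rate.

In \cite{APS} Method I is used as a preconditioner for GMRES. This does not remove the quadratic dependence on $\kappa$.

\begin{proposition}\label{p1}
There are numbers $\vartheta(\kappa)=1-(2+o(1))\kappa^{-2}$, as $\kappa\to\infty$, with the following property. For every $\kappa>0$ and $k\ge0$ there is a system \eqref{sys} with spd matrices and $W_2\le\kappa T$ for which $k$ steps of GMRES, started from zero and right-preconditioned by Method I, leave a relative residual of at least $\frac12\vartheta(\kappa)^k$.
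\end{proposition}

\begin{proof}
Take $T=I$, $W_1=\diag(1/u_j)$ and $W_2=\diag(1/v_j)$, with $u_j>0$ and $v_j\ge1/\kappa$. The preconditioned matrix is $I-B$, where $B=\diag(1/\zeta_j)$ and $\zeta_j=(1+iu_j)(1-iv_j)$. For a normal matrix, the relative GMRES residual for the worst right-hand side equals the polynomial min-max value on the spectrum \cite{GG,Joubert}. Here this value is $\min_p\max_j|p(1/\zeta_j)|$, taken over $\deg p\le k$ and $p(1)=1$.

Put $\psi=\arctan(1/\kappa)$ and $\zeta_*=1-i/\kappa$. The closure of the set of possible $\zeta_j$ contains the two rays that start at $\zeta_*$ and have directions $i\zeta_*$ and $-i$. They bound a sector $\Omega$ of opening $\pi+\psi$ that contains $0$ and $1$. With $\beta=\pi/(\pi+\psi)$, the function $\Phi(\zeta)=((\zeta-\zeta_*)/(i\zeta_*))^\beta$ maps $\Omega$ conformally onto the upper half-plane, and
\[
\Phi(0)=e^{i\beta\pi/2},\qquad\Phi(1)=(\sin\psi)^\beta e^{i\beta\psi}.
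\]
Let $\Theta=(\Phi-\Phi(0))/(\Phi-\overline{\Phi(0)})$ and $\vartheta=|\Theta(1)|$. Then
\[
1-\vartheta^2=\frac{4\Im\Phi(0)\Im\Phi(1)}{|\Phi(1)-\overline{\Phi(0)}|^2}=(4+o(1))\kappa^{-2}.
\]
The function $p(1/\zeta)\Theta(\zeta)^k$ is analytic in $\Omega$ and continuous up to the boundary, including $\infty$. The maximum principle gives $\sup_{\partial\Omega}|p(1/\zeta)|\ge\vartheta^k$ for every $p$ as above.

Now choose increasing finite sets of possible $\zeta_j$ with dense union. If all their min-max values were below $\frac12\vartheta^k$, the minimizing polynomials would be bounded at $k+1$ fixed points. A subsequence would converge, and its limit would violate the last inequality.
\end{proof}

\section{Examples}\label{sec4}

The numbers in this section are values of the proved bounds. They are not results of numerical experiments.

\begin{example}
For $-\Delta u-\sigma_1u+i\sigma_2u=f$ with $\sigma_1,\sigma_2>0$ and Dirichlet conditions, central differences give $W_1=K$, $W_2=\sigma_1h^2I$ and $T=\sigma_2h^2I$, where $K$ is the five-point matrix. Then $\kappa_2=\sigma_1/\sigma_2$, and $\kappa_1\to\infty$ as $h\to0$. The choice $\sigma_1=1000$, $\sigma_2=10$ in \cite{APS} corresponds to $\kappa=100$. Table~\ref{tab} shows the cost implied by each convergence factor. Note that a complex solve by PRESB takes two real solves per inner iteration.
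\end{example}

\begin{table}[ht]
\centering
\caption{Asymptotic number of solves per reduction of the error by the factor $e$, for $\kappa_1\to\infty$ (rounded).}\label{tab}
\medskip
\begin{tabular}{|l|c|c|r|r|}\hline
Method & Solves & Needs $\kappa$ & $\kappa=100$ & $\kappa=1000$\\ \hline
Methods I and II \cite{APS} & complex, angle $\pi/2$ & no & $4\cdot10^4$ & $4\cdot10^6$\\
Method III \cite{APS} & complex, angle $\pi/2$ & yes & 400 & 4000\\
Method V, $c=1/\sqrt2$ & complex, angle $\pi/2$ & no & 84 & 746\\
Worst-case lower bound & complex, angle $\pi/2$ & -- & 71 & 707\\ \hline
Method IV & real & no & 402 & 4002\\
Method V, $c=1$ & real & no & 232 & 2093\\
Worst-case lower bound & real & -- & 200 & 2000\\ \hline
\end{tabular}
\end{table}

\begin{example}
For the Helmholtz equation with an impedance boundary condition and no interior damping, $T$ is a multiple of a boundary mass matrix and is singular. Whenever Method I is defined, it satisfies
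\[
I-B=-i(W_2-iT)^{-1}T(W_1+iT)^{-1}A .
\]
So $B$ has the eigenvalue $1$ for every singular $T$, and Method I is not convergent. By Theorem~\ref{t1}, Method IV converges whenever the discrete problem is uniquely solvable. We do not claim a rate in this case.
\end{example}

\section{Conclusion}\label{sec5}

Adding $2W_1$ and $2W_2$ to the two diagonal blocks of the real form extends PRESB to an indefinite matrix term. For spd matrices and large $\kappa$, the resulting parameter-free iteration lowers the worst-case number of steps from order $\kappa^2\ln(1/\varepsilon)$ to order $\kappa\ln(1/\varepsilon)$, and it needs only real solves with one spd matrix. For algorithms based on products and on definite or sectorial solves we have found the exact optimal convergence factor. When only $\kappa$ is bounded, Method V attains the optimal rate to leading order as $\kappa\to\infty$. The lower bounds concern the worst case in unrestricted dimension. They do not exclude faster convergence for particular spectra, or for methods that use further structure such as coarse spaces.

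\begin{thebibliography}{99}\small
\bibitem{AKar} O. Axelsson, J. Kar\'atson, Superior properties of the PRESB preconditioner for operators on two-by-two block form with square blocks, Numer. Math. 146 (2020) 335--368.
\bibitem{AK} O. Axelsson, A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197--218.
\bibitem{APS} O. Axelsson, M. Pourbagher, D.K. Salkuyeh, Robust iteration methods for complex systems with an indefinite matrix term, arXiv:2110.00537 (2021). Journal version: Efficient iteration methods for complex systems with an indefinite matrix term, Calcolo 59 (2022).
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120--145.
\bibitem{Chen} C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955 (2026).
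\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, J. ACM 71 (2024).
\bibitem{Condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460--479.
\bibitem{DEM} M. Derezi\'nski, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).
\bibitem{Freund} R. Freund, On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices, Numer. Math. 57 (1990) 285--312.
\bibitem{GG} A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348--358.
\bibitem{HY} B. He, X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci. 5 (2012) 119--149.
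\bibitem{HES} D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761--776.
\bibitem{Joubert} W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994) 427--439.
\bibitem{MS} M. Makhdomi, D.K. Salkuyeh, A variant of the block preconditioner for indefinite complex symmetric linear systems, arXiv:2608.29985 (2026).
\bibitem{Nem} A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.
\bibitem{Shamir} O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874 (2026).
\bibitem{Vu} B.C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013) 667--681.
\end{thebibliography}

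\end{document}
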